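# Optimal Priority Delays in Online Environment Optimization for Small Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online environment optimization, an obstacle region of fixed area is reshaped while $n$ agents move through it. Gao and Prorok showed that if the reshaping rate can clear the way for only $b<n$ agents, all agents can still arrive by taking turns, typically in time of order $n/b$. We ask how much delay a limited rate really forces on each priority rank. We answer for centrally planned unit-speed discs of radius at most $n^{-4}$ with tasks in the unit square. For fixed $\varepsilon>0$, one schedule gives the first $(1-\varepsilon)b$ agents negligible delay and gives the agent of rank $i$ delay $O(\sqrt i/b+\log(2b)/\sqrt b)$. For large $b$, random tasks and little free area, we prove a matching lower bound on the largest delay among the first $i$ agents, for every $i\ge(1+\varepsilon)b$. Hence the worst-case delay vanishes exactly when $b/\sqrt n\to\infty$, while lowering $b$ from $n$ to $(1-\varepsilon)n$ already costs $\Theta(\log n/\sqrt n)$. The logarithmic lower bound rests on a theorem that waiting cannot keep agents synchronized across many time scales. It also applies to dial-a-ride with transfers.

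## I. Introduction

A reconfigurable environment can open a passage in front of an agent and close it behind. Gao and Prorok [1], [2] call this *online environment optimization*. They measure its *capacity* by the obstacle area that can be relocated per unit time. A disc of radius $r$ at unit speed sweeps area at rate $2r$, and they show that capacity $2rn$ suffices for $n$ agents [1, Thm. 2].

With capacity $2rb$ and $b<n$, they advance $b$ agents at a time according to priority [1, Thm. 4]. For tasks of constant length, any such scheme needs time of order at least $i/b$ to bring the first $i$ agents to their goals. However, agents in single file can share one moving cavity, which costs no more capacity than a single agent. Sharing causes its own delays, because agents with different tasks must meet in both space and time.

This paper determines the best delay guarantees when sharing is allowed and agents are small. Our contributions are the following.

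(i) For arbitrary tasks and $r\le n^{-4}$, we construct a schedule that delays the agent of rank $i$ by $O(\sqrt i/b+\log(2b)/\sqrt b)$. For example, $b=n^{3/4}$ gives delay $O(n^{-1/4})$, whereas taking turns gives order $n^{1/4}$.

(ii) For large $b$, random tasks and little free area, we show that both terms are necessary at every rank $i\ge(1+\varepsilon)b$. Up to constants, a single schedule therefore gives the best possible guarantee to all these ranks at once.

(iii) To obtain the logarithmic term, we prove that agents cannot remain synchronized by waiting, even if their waits are chosen jointly with knowledge of all tasks. This also gives a lower bound for vehicle fleets with unlimited seats and free transfers.

**Related work.** The closest results are the online theorems of [1], which allow any radius but give no lower bounds. Later work optimizes environments and trajectories together numerically [3]. Obstacle displacement for a single robot is studied in [4], [5]. We know of no earlier determination of the trade-off between capacity and delay.

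Aldous and Kendall [6] study static networks of length $O(n)$ on $n$ points in a square of area $n$. They obtain mean detour $O(\log n)$ from Poisson lines, and prove a lower bound $\Omega(\sqrt{\log n})$ for equidistributed points. We borrow their use of Poisson lines, and their observation that an efficient route must run nearly parallel to the straight one. A static network involves no timing, which is the main difficulty in our lower bound.

Moving cavities resemble vehicles in dial-a-ride with transfers. Gørtz, Nagarajan and Ravi [7] approximate the makespan of that problem using stages of collection, exchange and delivery, as we do. Their guarantees are multiplicative and do not resolve a vanishing additive delay. Daganzo and Ouyang [8] model fleet size and travel time for particular ridesharing policies. Our proofs also adapt the analysis of list scheduling [9], the operator method for Chernoff bounds on expanders [10], and chaining [11].

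## II. Problem Formulation

The environment is $\mathcal E=[-1,2]^2$. Agents $A_1,\dots,A_n$, with $n\ge2$, are indexed by decreasing priority. Each is an open disc of radius $r$ with speed at most $1$. Agent $A_i$ has start $s_i$ and destination $d_i$ in $[0,1]^2$, and we write $L_i=\|d_i-s_i\|$. The obstacle-free region at time $t$ is a measurable set $\Omega(t)\subseteq\mathcal E$ of constant area $F$.

**Assumption 1.** The $2n$ discs at the starts and destinations are pairwise disjoint and lie in $\Omega(0)$.

Assumption 1 implies $F\ge2\pi nr^2$. The rest of the environment may be filled with obstacles.

As in the theoretical analysis of [1], the obstacle region can be reshaped freely, subject to its capacity. For a real number $1\le b\le n$, we require
$$|\Omega(t')\setminus\Omega(t)|\le2rb\,(t'-t)\qquad\text{for all }t\le t'.\tag{1}$$

A *schedule* consists of such an evolution of the given $\Omega(0)$ and $1$-Lipschitz center trajectories $p_i$. Each trajectory begins at $s_i$ and eventually rests at $d_i$. At all times the discs must be pairwise disjoint and lie in $\Omega(t)$. Schedules are planned centrally with all tasks known, so "online" means only that obstacles and agents move concurrently.

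Let $T_i$ be the first time at which $p_i=d_i$. An agent remains in the environment after $T_i$ and may step aside for others. Its *delay* is $D_i=T_i-L_i$.

**Problem 1 (Optimal Priority Delays).** *Given $n$ and $b$, find the smallest bounds $C_1\le\dots\le C_n$ such that every instance has a schedule with $D_i\le C_i$ for all $i$.*

Problem 1 asks for the best constants in the prioritized problem of [1], with delay as the metric. Section III gives the upper bound, and Section IV gives the lower bound and its consequences. Section V presents the synchronization theorem behind the lower bound. Throughout, $C$ and $c$ are positive constants that may change between occurrences.

## III. Achievable Delay of Prioritized System

We first show what shared cavities achieve for arbitrary tasks.

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is $C_\varepsilon$ with the following property. If Assumption 1 holds and $r\le1/(100n)$, there is a schedule with*
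$$D_i\le C_\varepsilon\frac{n^3r\log n}{b}\qquad\text{for }i\le(1-\varepsilon)b,$$
$$D_i\le C_\varepsilon\Big(\frac{\sqrt i}{b}+\frac{\log(2b)}{\sqrt b}+\frac{n^3r\log n}{b}\Big)\qquad\text{for all }i.\tag{2}$$
*After time $T_i$, the center of $A_i$ stays within $9nr$ of $d_i$.*

*Proof.* Deferred to Appendix A. ∎

In (2), the first term pays for collecting and delivering agents. The second pays for detours and transfers between convoys. The third pays for collision avoidance, and the first absorbs it when $r\le n^{-4}$. In that regime, the guarantee for $A_i$ does not depend on the number of agents ranked below it.

## IV. Unavoidable Delay of Prioritized System

A lower bound must restrict the free area, since an empty environment needs no reshaping. The condition $F\le r/n$ below covers the least area allowed by Assumption 1 whenever $r\le1/(2\pi n^2)$.

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$ with the following property. Let all starts and destinations be independent and uniform in $[0,1]^2$. With probability tending to $1$ as $b\to\infty$, uniformly in $n$, we have*
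$$\max_{j\le i}D_j\ge c_\varepsilon\Big(\frac{\sqrt i}{b}+\frac{\log(2b)}{\sqrt b}\Big)\qquad\text{for all }(1+\varepsilon)b\le i\le n.\tag{3}$$
*This holds simultaneously for all radii and initial regions satisfying Assumption 1 and $F\le r/n$, and for all schedules.*

*Proof.* Deferred to Appendix B. ∎

The left side of (3) is a lower bound for $C_i$. For $r\le n^{-4}$ and large $b$, Theorems 1 and 2 therefore solve Problem 1 up to constant factors at all ranks beyond $(1+\varepsilon)b$. The lower bound holds even if the initial layout is designed for the tasks.

For the unprioritized system, let $D^*(n,b)$ be the supremum, over instances satisfying Assumption 1, of the infimum of $\max_iD_i$ over schedules.

**Corollary 1.** *Let $r\le n^{-4}$.*

*(i) For fixed $\varepsilon\in(0,1)$ and all sufficiently large $b\le(1-\varepsilon)n$,*
$$D^*(n,b)=\Theta\Big(\frac{\sqrt n}{b}+\frac{\log b}{\sqrt b}\Big).$$

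*(ii) As $n\to\infty$, $D^*(n,b)\to0$ if and only if $b/\sqrt n\to\infty$.*

*(iii) $D^*(n,n)=O(n^2r)$.*

*Proof.* Deferred to Appendix C. ∎

Corollary 1 identifies two capacity thresholds. Vanishing delay needs only slightly more than $r\sqrt n$. Delay $o(\log n/\sqrt n)$ needs $(1-o(1))\,2rn$, which is the capacity of [1] including its leading constant.

**Corollary 2.** *Replace the agents by point passengers who move only aboard $b$ unit-speed vehicles. Allow unlimited seats, arbitrary initial vehicle positions and free transfers anywhere. For independent uniform tasks, (3) holds for all timetables with probability tending to $1$ as $b\to\infty$.*

*Proof.* Deferred to Appendix C. ∎

## V. Methodology

This section motivates the logarithmic term and states the tool that proves it.

### A. The Synchronization Difficulty

The following discussion is heuristic and is not used in the proofs. Between times $t$ and $2t$, an agent willing to lose time $\delta$ can turn by about $\sqrt{\delta/t}$, move sideways by $\sqrt{\delta t}$ and fall back by $\delta$. The product of these ranges is $\delta^2$. Finding one of $b$ convoys should thus cost $\delta\approx b^{-1/2}$ at each of about $\log b$ time scales.

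Waiting might defeat this count. If agents could wait once to form fronts spaced $D$ apart, and then remain in those fronts, each scale would cost only $1/(bD)$. The total $D+\log b/(bD)$ could then be as small as order $\sqrt{(\log b)/b}$.

The obstruction is that being abreast depends on the direction of travel. When the direction changes by a small angle, two agents gain a longitudinal offset equal to that angle times their lateral separation. This is the commutation rule of the Heisenberg group. We capture it with a Markov chain.

### B. A Markov Chain Across Time Scales

Fix positive integers $K,J,M$ and a finite nonempty set $\mathcal X$. For $0\le k\le K$, let
$$\mathcal Y_k=\big(\mathcal X\times\{0,1\}^k\big)\times\big(\mathbb Z\cap[-J2^{K-k},J2^{K-k})\big)\times\mathbb Z_M.$$
The coordinates of a state $(X,W,H)$ will describe direction, lateral position and longitudinal position. All levels have the same cardinality $V$.

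The *reference chain* starts uniformly on $\mathcal Y_0$. At each step it draws an independent fair bit $x$ and moves by
$$(X,W,H)\longmapsto\big((X,x),\ \lfloor W/2\rfloor,\ H+xW\big).\tag{4}$$
Each new state has two predecessors, so the chain is uniform at every level.

**Definition 1.** Consider $N$ trajectories $Y_{ik}=(X_{ik},W_{ik},H_{ik})$. A *lag array* consists of integers $0\le\ell_{i1}\le\dots\le\ell_{iK}\le3K$ for each $i\le N$. A pair $(i,k)$ with $k\ge1$ is *matched* if some $j<i$ has $(X_{jk},W_{jk})=(X_{ik},W_{ik})$ and
$$(H_{ik}-\ell_{ik})-(H_{jk}-\ell_{jk})\in\{-1,0,1\}\pmod M.$$

**Theorem 3.** *For every $\alpha\in(0,1)$ there are $\gamma,c>0$ with the following property. Take $N\le\gamma V$ independent trajectories, each with law at most $64$ times that of the reference chain. With probability at least $1-(K+1)e^{-cN}$, every lag array has at most $\alpha NK$ matched pairs.*

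*Proof.* Deferred to Appendix D. ∎

Theorem 3 allows the lags to depend on all the trajectories. Its essential feature is that $\gamma$ is independent of $K$, although each agent has $3K+1$ lags to choose from.

## VI. Conclusion

For small, centrally planned agents and large $b$, the optimal delay guarantee at rank $i\ge(1+\varepsilon)b$ has order $\sqrt i/b+\log b/\sqrt b$. One schedule attains all these guarantees and leaves the first $(1-\varepsilon)b$ agents almost undelayed. We have not determined the transition near $i=b$, the optimal delay for larger discs, or the effect of requiring obstacles to move as rigid bodies.

## Appendix A: Proof of Theorem 1

We construct trunk lines and a local service for point agents, combine them, and then replace the points by discs.

A *plan* consists of piecewise linear $1$-Lipschitz point trajectories in $[-\frac12,\frac32]^2$, each constant after its planned arrival. Points may coincide. The breakpoints divide time into *phases*. Agents whose trajectories agree throughout a phase form a *convoy*. The *load* is the largest sum of convoy speeds in any phase.

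Fix an integer $m\ge2$, and temporarily scale space and time by $m$. Call the $\mu=(m+1)^2$ integer points of $[0,m]^2$ *stops*.

**Trunk lines.** We claim that there are $O(m)$ lines along which any two stops at distance $L$ are joined by a path of length $L+O(\log m)$. The path has $O(\log m)$ segments and lies in $[-m/2,3m/2]^2$.

Take all integer grid lines meeting this square. They suffice for bounded $m$. For large $m$, put $t_0=120\log m$. The grid also suffices for pairs with $L\le3t_0$.

Add the lines of an isotropic Poisson line process that meet the square. Normalize it so that, in any orthonormal coordinates, the lines $y=\beta_0+\beta_1x$ have intensity $(1+\beta_1^2)^{-3/2}d\beta_0\,d\beta_1$. The expected number added is $8m$.

Place two stops at $(0,0)$ and $(L,0)$, with $L>3t_0$. For each $t=2^kt_0\le L$ with $k\ge0$, let $Z_t$ be the minimum of $\beta_0\beta_1$ over Poisson lines with $\beta_0,\beta_1>0$ and $t\le\beta_0/\beta_1<2t$. These sectors are disjoint, so the $Z_t$ are independent.

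For $z\le t_0$, the part of a sector with $\beta_0\beta_1\le z$ has area $(z\log2)/2$ and satisfies $\beta_1\le1$. Hence $\mathbb P(Z_t>z)\le e^{-z/10}$, and $\mathbb E\exp(\min\{Z_t,t_0\}/20)\le2$. There are at most $\log_2m$ scales, so
$$\mathbb P\Big(\sum_tZ_t\ge t_0\Big)\le me^{-t_0/20}=m^{-5}.$$
Fix an outcome with at most $16m$ added lines in which $\sum_tZ_t<t_0$ for all ordered pairs and both orientations of the $y$-axis.

Let $f$ be the pointwise minimum of the minimizing lines. On $[0,\infty)$ it is positive, increasing and concave. The line chosen at scale $t$ gives $f(t)^2\le4\beta_0^2\le8tZ_t$. By concavity,
$$\int_t^{2t}f'(x)^2\,dx\le f(t)^2/t\le8Z_t.$$

Construct $\tilde f$ from the other stop, on the same side. The graph of $\min\{f(x),\tilde f(L-x)\}$ over $[t_0,L-t_0]$ has $O(\log m)$ segments and length at most $L+8t_0$. Its height is $O(\sqrt{mt_0})$ throughout and $O(t_0)$ at both ends. It meets a grid line within distance $2$ of each end. Join these meeting points to the stops along the grid, using two segments of length $O(t_0)$ each. This proves the claim.

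On every line, in both directions, let markers spaced one unit apart move at unit speed. An agent waits for a marker at the start of each segment and then follows it. Only $O(m^2)$ markers are in the square at any time. Thus, with load $O(m^2)$, all agents can travel between stops in time $L+O(\log m)$, whenever they depart.

**Local service.** Assign each start and destination to a nearest stop. The *class* of $A_i$ is the least $j\ge0$ with $i\le4^j\mu$, so $2^j=O(1+\sqrt i/m)$. Suppose that agents reach their destination stops at arbitrary times. We deliver them with load at most $\mu$, each within further time $O(2^j)$.

Round each such time up to a multiple of $2^j$, and call the result the release time. Split agents with the same class, stop and release time into batches of size $4^j$ and at most one smaller batch. A batch travels from its stop through its destinations, leaving each agent at its own.

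Any $a$ points in a unit square have a tour of length $O(\sqrt a)$ [12]. A batch of size $a$ therefore needs a path of length at most $C\sqrt a$. At each moment, advance the $\mu$ pending batches of smallest class at unit speed, or all of them if there are fewer. Break ties in a fixed order.

Fix a class $k$ and a closed interval of length $x2^k$, where $x\ge1$. In this interval, a class $j\le k$ releases at most $\mu$ full batches and $\mu(x2^{k-j}+1)$ smaller ones. They contain at most $4^j\mu$ agents. By Cauchy–Schwarz, their total path length is $O(\mu\sqrt x\,2^{(k+j)/2})$. The sum over $j\le k$ is $O(\mu\sqrt x\,2^k)$.

Consider a class-$k$ batch released at $t_1$ and finished at $t_2$. Let $t'\le t_1$ be the earliest time such that at least $\mu$ batches of class at most $k$ are pending throughout $[t',t_1)$. Fewer than $\mu$ such batches are carried over from before $t'$.

During $[t',t_2]$, exactly $\mu$ batches of class at most $k$ advance, except possibly while our batch itself advances. If $t_2-t'=x2^k$ with $x\ge1$, then
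$$\mu(x-C)2^k\le C\mu2^k+O(\mu\sqrt x\,2^k).$$
Hence $x=O(1)$. Collection from the starts works in the same way, with reversed paths and all release times zero.

**Assembling the plan.** Each agent is collected, rides the trunk lines and is delivered. In the original units, the load is at most $C'm^2$ for an absolute constant $C'\ge1$, and the delay is
$$O\big(\sqrt i/m^2+(\log m)/m\big).$$

Send the first $\lfloor(1-\varepsilon)b\rfloor$ agents straight to their destinations. For the others, use the construction with $m=\lfloor\sqrt{\varepsilon b/C'}\rfloor$. If this is less than $2$, then $b=O_\varepsilon(1)$; use $m=2$ and slow their plan by the factor $4C'/(\varepsilon b)$.

The total load is at most $b$, and the delays obey the first two terms of (2). Batches are interrupted or resumed only at releases and completions, so there are $O(n\log n)$ phases.

**Realization by discs.** We show that any plan with load at most $b$ and $q$ phases yields a schedule with additional delay $O(qn^2r/b)$.

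In each phase, arrange a convoy of $k$ agents as a file of touching discs parallel to its velocity. Use any direction if it is stationary. Its convex hull has diameter $2rk$ and area at most $4kr^2$. Center the hull at the planned position plus a constant offset of length at most $3nr$.

Choose the offsets in decreasing order of convoy size. Relative velocities are constant, so the offsets causing a collision with an earlier convoy of size $k'\ge k$ lie in a strip of width $4rk'$. These strips have total width at most $4nr$. They cover area at most $24n^2r^2$ of the disc of offsets, whose area is $9\pi n^2r^2$. A collision-free offset therefore exists.

At phase boundaries we pause the plan and rearrange the discs. Consider two disjoint configurations in which every center is within $4nr$ of its planned position. Sort the first by abscissa and simultaneously shift its $j$th disc right by $2rj$. Horizontal distances only grow, and end at least $2r$. Define a spread version of the second configuration in the same way, using ordinates.

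Now move all discs vertically to their spread target ordinates, then horizontally to their target abscissae, and finally undo the vertical spreading. No collision occurs, and each center stays within $9nr$ of its planned position. At speeds at most $b/n$, this takes time $O(n^2r/b)$.

At each boundary, pass through a configuration in which all agents that have arrived in the plan are exactly at their destinations. The others can be placed greedily within $3nr$ of their planned positions, since the excluded area is at most $4\pi nr^2$. All discs remain in $\mathcal E$ because $r\le1/(100n)$.

It remains to move the obstacles. Let $\Gamma(t)$ be the union of the discs during rearrangements, and of the hulls during phases. Before a phase, grow it from the discs to the hulls at area rate $2rb$, which takes time $O(nr/b)$. A moving disc or hull gains area at $2r$ times its speed. Therefore
$$|\Gamma(t)|\le4nr^2,\qquad\Big|\bigcup_{u\in[t,t']}\Gamma(u)\setminus\Gamma(t)\Big|\le2rb(t'-t).$$

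Proceed through intervals $[t_1,t_2]$ of length $nr/b$, assuming inductively that $\Gamma(t_1)\subseteq\Omega(t_1)$. Put $U(t)=\bigcup_{u\in[t_1,t]}\Gamma(u)$. Since $|U(t_2)|\le6nr^2\le F$, there are increasing sets $G(t)\subseteq\Omega(t_1)\setminus U(t_2)$ with $G(t_1)=\emptyset$ and $|G(t)|=|U(t)\setminus\Omega(t_1)|$. Set
$$\Omega(t)=\big(\Omega(t_1)\cup U(t)\big)\setminus G(t).$$
This set has area $F$ and contains $\Gamma(t)$. It satisfies (1) because $\Omega(t')\setminus\Omega(t)\subseteq U(t')\setminus U(t)$. Taking $q=O(n\log n)$ proves the theorem. ∎

## Appendix B: Proof of Theorem 2

We derive a bound on total motion and use it to prove the first term of (3). For the second term, we encode the tasks as trajectories of (4) and show that a fast schedule would contradict Theorem 3. Throughout, $b$ is large. The hypotheses give $r\le n^{-2}$.

**Total motion.** By (1), the discs cover area at most $F+2rb(t'-t)$ during $[t,t']$. This is immediate for finitely many times, and a countable dense set of times suffices because the discs are open. A disc displaced by $x$ sweeps area at least $2rx$. Hence, if pieces of trajectories during $[t,t']$ are pairwise at least $2r$ apart, their displacements satisfy
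$$\sum_jx_j\le b(t'-t)+\frac1{2n}.\tag{5}$$

**The collection term.** Fix $i\ge4b$ and put $\varrho=1/(20\sqrt i)$. Call $j\le i$ *remote* if $L_j\ge\varrho$ and $s_j$ is farther than $4\varrho$ from all earlier starts. Given the earlier tasks, this fails with probability at most $17\pi/400<1/4$. By Azuma's inequality, at least $i/2$ agents are remote except with probability $e^{-ci}$. These probabilities sum to $o(1)$ over $i\ge4b$.

Let $D=\max_{j\le i}D_j$. Each remote agent reaches distance $\varrho$ from its start by time $D+\varrho$. Stop each trajectory when this first happens. Then (5) gives $i\varrho/2\le b(D+\varrho)+1/(2n)$, so $D\ge\sqrt i/(100b)$.

For $i<4b$, the second term of (3) dominates. It remains to show that one of the first $N=\lceil(1+\varepsilon)b\rceil$ agents has delay at least $c_\varepsilon\log N/\sqrt N$. We consider only these agents from now on.

**Encoding the tasks.** Put $\alpha=\varepsilon/8$ and take $\gamma$ from Theorem 3. Define
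$$\delta=\sqrt{\gamma/N},\qquad\sigma=1/\lceil N^{1/8}\rceil,\qquad K=\lfloor(\log_2N)/40\rfloor,$$
$$\tau_k=4^k\sigma,\qquad\varphi_k=\sqrt{\delta/\tau_k},\qquad\omega_k=2\sqrt{\delta\tau_k}\qquad(0\le k\le K).$$
Then $\omega_k=2\tau_k\varphi_k$ and $\omega_k\varphi_k=2\delta$. The quantities $\tau_K$, $\varphi_0$ and $\omega_K/\sigma$ tend to zero.

Divide $[0,1]^2$ into square patches of side $\sigma$. For a task $(s,d)$, let $o$ be the center of the patch containing $s$. Let $e=(\cos\theta,\sin\theta)$ be the direction of $d-s$, with $\theta\in[0,2\pi)$, and let $e^\perp=(-\sin\theta,\cos\theta)$. Put
$$h=(s-o)\cdot e,\qquad w=(s-o)\cdot e^\perp.$$
Since the unit square has diameter $\sqrt2$, the density of $(s,\theta)$ is at most $1$. So is the density of $(h,w,\theta)$ on each patch. Define
$$\Theta_k=\lfloor\theta/\varphi_k\rfloor,\qquad W_k=\lfloor w/\omega_k\rfloor,\qquad\eta_k=\frac{h-w(\theta-\varphi_k\Theta_k)}{\delta}.$$

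With $x_k=\Theta_{k+1}-2\Theta_k\in\{0,1\}$, we have $\eta_{k+1}-\eta_k=x_kw/\omega_k$. Define integers $H_0=\lfloor\eta_0\rfloor$ and $H_{k+1}=H_k+x_kW_k$. It follows that
$$\chi_k:=k+1+H_k-\eta_k\quad\text{is increasing and lies in }(0,k+1].\tag{6}$$

Let $X_k=(o,\Theta_0,x_0,\dots,x_{k-1})$, $J=\lceil\sigma/\omega_K\rceil$ and $M=\lceil5\sigma/\delta\rceil$. Then $(X_k,W_k,H_k\bmod M)$ follows (4), and
$$V=\sigma^{-2}\lceil2\pi/\varphi_0\rceil\cdot2J2^K\cdot M=(10\pi+o(1))\,\delta^{-2}.$$
In particular, $N\le\gamma V$.

Since $|\eta_0|\le2\sigma/\delta$, the residue of $H_0$ determines $H_0$. A trajectory therefore fixes $(o,\Theta_K,W_0,H_0)$, and its probability is at most
$$\varphi_K\omega_0\delta=2^{1-K}\delta^2\le64\cdot2^{-K}/V.$$
Thus Theorem 3 applies, and we assume that its conclusion holds.

Let $\zeta>0$ be a small constant. For $1\le k\le K$, call $(i,k)$ *interior* if all of the following hold:

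- $L_i\ge3\tau_K$, and $s_i$ is farther than $\omega_k$ from its patch boundary;
- $\theta_i$ is farther than $5\zeta\varphi_k$ from $\varphi_k\mathbb Z\cup\{2\pi\}$;
- $w_i$ is farther than $8\zeta\omega_k$ from $\omega_k\mathbb Z$.

By the density bound, a pair fails to be interior with probability $O(\zeta)+o(1)$. Choose $\zeta$ small in terms of $\alpha$. Hoeffding's inequality over the independent agents shows that, with probability $1-o(1)$, all but $\alpha NK$ pairs are interior. We assume this too. Both assumed events depend only on the tasks.

**Choosing observation times.** Suppose that a schedule has $D_i\le c'\delta K$ for all $i\le N$, where $c'\le1$ will be chosen below. For agents with $L_i\ge3\tau_K$, define on $[0,3\tau_K]$
$$z_i(t)=p_i(t)-s_i-te_i,\qquad u_i(t)=-z_i(t)\cdot e_i.$$
The speed limit gives $\|z_i'\|^2\le2u_i'$ almost everywhere. Thus $u_i$ is nondecreasing. The same formula at time $T_i$ equals $D_i$, so $0\le u_i\le D_i$.

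Let
$$z_i^*(t)=\sup_{t'\in[0,3\tau_K],\ t'\ne t}\frac{\|z_i(t')-z_i(t)\|}{|t'-t|}.$$
This is at most the uncentered Hardy–Littlewood maximal function of $\|z_i'\|$, extended by zero. That operator is bounded on $L^2(\mathbb R)$ [13], so $\int(z_i^*)^2\le CD_i$.

Call such an agent *calm* at $t\in[\tau_k,2\tau_k]$ if $z_i^*(t)\le\zeta\varphi_k$. Taking $t'=0$ then gives $\|z_i(t)\|\le\zeta\omega_k$. Choose $t_k$ uniformly in $[\tau_k,2\tau_k]$. These intervals are disjoint and $\tau_k\varphi_k^2=\delta$, so
$$\sum_k\mathbb P(A_i\text{ is not calm at }t_k)\le\frac{CD_i}{\zeta^2\delta}\le\frac{\alpha K}2$$
if $c'$ is small enough.

Put $\nu=N^{-3/2}$. Say that $A_i$ and $A_j$ *cross* at $t\in[\tau_k,2\tau_k]$ if both are calm, $\|p_i(t)-p_j(t)\|\le4\nu$, and $\|e_i-e_j\|>3\zeta\varphi_k$. If they cross at two times $t,t'$ of this interval, calmness gives
$$8\nu\ge\|(p_i-p_j)(t')-(p_i-p_j)(t)\|\ge\zeta\varphi_k|t'-t|.$$
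Hence $A_i$ crosses some agent at $t_k$ with probability at most $8N\nu/(\zeta\varphi_k\tau_k)=O_\varepsilon(N^{-3/16})$.

Call $(i,k)$ *regular* if it is interior and, at time $t_k$, $A_i$ is calm and crosses no agent. By the estimates above, we can fix the times $t_k$ so that at least $(1-2\alpha)NK$ pairs are regular.

**Many agents have a companion.** At level $k$, call a regular agent a *leader* if no regular agent of smaller index is within $4\nu$ of it at time $t_k$. Leaders are pairwise farther than $4\nu$ apart. By calmness, each is displaced by at least $(1-\varphi_0)\nu$ during $[t_k,t_k+\nu]$.

Since $r\le\nu$, inequality (5) bounds the number of leaders by
$$\frac{b+\sqrt N/2}{1-\varphi_0}\le\big(1-\varepsilon/2+o(1)\big)N.$$
Consequently, at least $(\varepsilon/4-o(1))NK>\alpha NK$ regular pairs are not leaders.

**Companions are matched.** Set $\ell_{ik}=\lfloor u_i(t_k)/\delta+\chi_{ik}\rfloor$ if $L_i\ge3\tau_K$, and $\ell_{ik}=0$ otherwise. By (6), this is a lag array. In the first case,
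$$H_{ik}-\ell_{ik}=-(k+1)-\lfloor u_i(t_k)/\delta-\eta_{ik}\rfloor.\tag{7}$$

Take a regular pair $(i,k)$ that is not a leader, with witness $j<i$. Evaluate all functions at $t=t_k$. The agents do not cross, so $\|e_i-e_j\|\le3\zeta\varphi_k$. Interiority then gives $|\theta_i-\theta_j|\le5\zeta\varphi_k$ and $\Theta_{ik}=\Theta_{jk}$. The identity
$$s_i-s_j=(p_i-p_j)-t(e_i-e_j)-z_i+z_j\tag{8}$$
gives $\|s_i-s_j\|\le4\nu+5\zeta\omega_k\le6\zeta\omega_k$. The starts therefore share a patch, and
$$|w_i-w_j|\le6\zeta\omega_k+3\zeta\sigma\varphi_k\le8\zeta\omega_k.$$
Hence $(X_{ik},W_{ik})=(X_{jk},W_{jk})$.

Take the inner product of (8) with $e_i$. We use $1-e_i\cdot e_j=\|e_i-e_j\|^2/2$ and $z_j\cdot e_i=-u_j+z_j\cdot(e_i-e_j)$ to obtain
$$(s_i-s_j)\cdot e_i=u_i-u_j+O(\nu+\zeta^2\delta).$$
Taylor expansion of $e_i-e_j$, together with $\sigma\varphi_k^2\le\delta$, gives
$$h_i-h_j=(s_i-s_j)\cdot e_i+w_j(\theta_i-\theta_j)+O(\zeta^2\delta).$$
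Therefore
$$\begin{aligned}\delta(\eta_{ik}-\eta_{jk})&=h_i-h_j-w_j(\theta_i-\theta_j)-(w_i-w_j)(\theta_i-\varphi_k\Theta_{ik})\\&=u_i-u_j+O(\nu+\zeta\delta).\end{aligned}$$

The implied constants are absolute, so the error is less than $\delta$ for small $\zeta$ and large $N$. By (7), the pair $(i,k)$ is matched. More than $\alpha NK$ pairs are thus matched, contradicting Theorem 3. We conclude that
$$\max_{i\le N}D_i>c'\delta K\ge c_\varepsilon\frac{\log N}{\sqrt N}.\qquad∎$$

## Appendix C: Proofs of Corollaries 1 and 2

**Corollary 1.** Theorem 1 gives the upper bound in (i). For the lower bound, the $2n$ random discs are disjoint with probability $1-O(n^2r^2)$. Let $\Omega(0)$ be their union. Then $F\le r/n$ for large $n$, and Theorem 2 applies with $i=n$.

In (ii), sufficiency follows from Theorem 1. If $b\le A\sqrt n$ along a subsequence, then monotonicity in $b$ and part (i) give $D^*(n,b)\ge D^*(n,A\sqrt n)\ge c/A$.

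For (iii), the plan in which all agents move straight has load at most $n$ and at most $n$ phases. Apply the realization step of Appendix A. ∎

**Corollary 2.** Passenger motion along disjoint pieces of trajectories is bounded by the total distance driven. Hence (5) holds for such pieces. Appendix B uses the discs and obstacles only through (5), so the same proof applies. ∎

## Appendix D: Proof of Theorem 3

We show that $B$ steps of the chain mix the coordinate $H$ over distance $2^B$. We turn this into an exponential moment bound, and then remove the lags by successively coarser rounding.

Norms and inner products refer to the uniform probability measure on a level. Let $S_z$ denote the shift of $H$ by $z$. Convolutions also act on $H$.

**Mixing.** For $B\ge1$, let $(Pv)(y)=\mathbb E[v(Y_{k+B})\mid Y_k=y]$ in the reference chain. This is a contraction. Put $E(v)=(\|v\|^2-\|Pv\|^2)^{1/2}$. We claim that
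$$\|v-S_zv\|\le C\,(1+|z|/2^B)\,E(v).\tag{9}$$

The operator $P$ commutes with the shifts, so we may treat each Fourier frequency $\xi\in(-\pi,\pi]$ of $\mathbb Z_M$ separately. At frequency $\xi$, it splits into square blocks $P_\xi$ indexed by $X$ and $\lfloor W/2^B\rfloor$. The rows of a block are $2^B$ consecutive values of $W$, and its columns are the strings $(x_0,\dots,x_{B-1})$. Its entries are
$$2^{-B}\exp\Big(\mathrm i\xi\sum_{j<B}x_j\lfloor W/2^j\rfloor\Big).$$
Writing $n_j=|\lfloor W/2^j\rfloor-\lfloor W'/2^j\rfloor|$, we obtain
$$|(P_\xi P_\xi^*)_{W,W'}|=2^{-B}\prod_{j<B}|\cos(\xi n_j/2)|.$$

For each $W$, at least half of the $W'$ have $n_0\ge2^B/4$. For such a pair, take the least $j$ with $|\xi|n_j\le\pi$. It exists because $n_{B-1}\le1$.

If $j=0$, then $|\xi|n_j\ge2^B|\xi|/4$. If $j>0$, then $2\le n_{j-1}\le2n_j+1$. This forces $n_{j-1}\le3n_j$, and hence $|\xi|n_j>\pi/3$. In both cases, the $j$th cosine is at most $1-c\min\{1,4^B\xi^2\}$.

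Bounding the norm of the Hermitian matrix $P_\xi P_\xi^*$ by its largest absolute row sum gives
$$\|P_\xi\|^2\le1-c\min\{1,4^B\xi^2\}.$$
Since $|1-e^{\mathrm i\xi z}|\le2(1+|z|/2^B)\min\{1,2^B|\xi|\}$, Parseval's identity proves (9).

**Exponential moments.** Let $\kappa$ be a symmetric probability distribution on $\mathbb Z$ with $\sum_z|z|\kappa(z)\le2^B$. For arbitrary functions $f_k:\mathcal Y_k\to[0,1]$, put $g_k=f_k-\kappa*f_k$. We claim that, for every $\lambda>0$,
$$\mathbb E\exp\Big(\lambda\sum_{k=1}^Kg_k(Y_k)\Big)\le\exp(\lambda B+C\lambda^2BK).\tag{10}$$

Let $k\ge B$ and let $v$ be a real function on $\mathcal Y_k$. By Cauchy–Schwarz and (9),
$$|\langle g_k,v^2\rangle|\le\sum_z\kappa(z)\,\|v^2-(S_zv)^2\|_1\le C\|v\|E(v).$$
Take $v=e^{\beta g_k}\psi$, with $\psi$ real and $0<\beta\le1$. The inequality $e^{-y}\ge1-y$ gives
$$\|\psi\|^2\ge\|v\|^2-2C\beta\|v\|E(v)\ge\|Pv\|^2-C^2\beta^2\|v\|^2.$$
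Since $\|v\|\le e\|\psi\|$, the operator $Pe^{\beta g_k}$ has norm at most $e^{C\beta^2}$. This also holds for $\beta>1$, because $|g_k|\le1$.

Split $\{B,\dots,K\}$ into residue classes modulo $B$. Each class $I$ has at most $K/B$ elements. By the Markov property, with factors in increasing order of $k$,
$$\mathbb E\exp\Big(\beta\sum_{k\in I}g_k(Y_k)\Big)=\Big\langle1,\prod_{k\in I}(Pe^{\beta g_k})\,1\Big\rangle\le e^{C\beta^2K/B}.$$
Apply Hölder's inequality to the $B$ classes with $\beta=\lambda B$. The indices $k<B$ contribute a factor at most $e^{\lambda B}$. This proves (10).

**Smoothed match counts.** Let $a_0\ge4$ be a large integer, and put $a_{q+1}=a_q^2$. With $\rho=a_{q+1}$, define the probability distribution
$$\kappa_q(z)=\tanh\big(1/(2\rho)\big)\,e^{-|z|/\rho}.$$
Its mean absolute value is at most $\rho$, and $\kappa_q(0)\ge1/(3\rho)$. Moreover,
$$\kappa_q(z+z')\le e^{|z'|/\rho}\kappa_q(z),\qquad\kappa_q*\kappa_{q+1}\le e^{2/\rho}\kappa_{q+1}.\tag{11}$$
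The first inequality is immediate. For the second, apply the first to $\kappa_{q+1}$, and note that $Z\sim\kappa_q$ satisfies
$$\mathbb Ee^{|Z|/\rho^2}\le\big(\mathbb Ee^{|Z|/(2\rho)}\big)^{2/\rho}\le2^{2/\rho}.$$
We now sum the kernels over residue classes modulo $M$, which preserves (11).

Given a lag array $\ell$, let $\ell^q$ be its entrywise rounding down to multiples of $a_q$. Define
$$f^q_{ik}(X,W,H)=\min\Big\{1,\ 9a_1\!\!\sum_{\substack{j<i\\(X_{jk},W_{jk})=(X,W)}}\!\!\kappa_q\big(H-\ell^q_{ik}-H_{jk}+\ell^q_{jk}\big)\Big\},$$
$$\Phi_q=\frac1{NK}\sum_{i,k}f^q_{ik}(Y_{ik}).$$

For a matched pair, one argument of $\kappa_0$ is within $a_0$ of zero modulo $M$. That term is at least $1/(3ea_1)$, so $f^0_{ik}(Y_{ik})=1$. It therefore suffices to show that $\Phi_0\le\alpha$ for all lag arrays.

Replacing $\ell^q$ by $\ell^{q+1}$ changes each kernel argument by less than $a_{q+1}$. Concavity of $y\mapsto\min\{1,y\}$ and (11) give the pointwise bound
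$$\kappa_{q+1}*f^q_{ik}\le e^{3/a_{q+1}}f^{q+1}_{ik}.\tag{12}$$

**Removing the lags.** Consider a stage with $a=a_q\le3K$, and fix one deterministic rounded array $\ell^q$. The functions $f^q_{ik}$ then depend only on the first $i-1$ trajectories. Put
$$\Sigma=\sum_{i,k}\big(f^q_{ik}-\kappa_{q+1}*f^q_{ik}\big)(Y_{ik}).$$
Apply (10) conditionally to each trajectory in turn, with $B=\lceil4\log_2a\rceil$. The hypothesis on their laws gives
$$\mathbb Ee^{\lambda\Sigma}\le\big(64\,e^{\lambda B+C\lambda^2BK}\big)^N.$$

The rows of a rounded array are nondecreasing, so the number of such arrays is at most
$$\binom{K+\lfloor3K/a\rfloor}{K}^N\le(ea)^{3NK/a}.$$
Take $\lambda=a^{-1/2}$ and use $1/K\le3/a$. Markov's inequality and a union bound show that, except with probability $e^{-N}$, every rounded array has $\Sigma\le CNK(\log a)/\sqrt a$. By (12), all lag arrays then satisfy
$$\Phi_q\le C\frac{\log a_q}{\sqrt{a_q}}+e^{3/a_{q+1}}\Phi_{q+1}.\tag{13}$$

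Let $q_*$ be the first index with $a_{q_*}>3K$, so $q_*\le K$. All lags round to zero at this stage, and $\Phi_{q_*}$ does not depend on the array.

Each kernel has total mass $1$, so the uniform mean of $f^{q_*}_{ik}$ is at most $9a_1N/V\le9a_1\gamma$. Given the earlier trajectories, the variable $K^{-1}\sum_kf^{q_*}_{ik}(Y_{ik})\in[0,1]$ therefore has mean at most $576a_1\gamma$. Azuma's inequality gives
$$\Phi_{q_*}\le576a_1\gamma+\alpha/8$$
except with probability $e^{-c\alpha^2N}$.

Finally, $\prod_qe^{3/a_{q+1}}\le2$. Iterating (13), we obtain
$$\Phi_0\le2\Big(C\sum_{q\ge0}\frac{\log a_q}{\sqrt{a_q}}+576a_1\gamma+\frac\alpha8\Big).$$
Choose $a_0$ large and then $\gamma$ small, both depending only on $\alpha$, so that the right side is at most $\alpha$. The total failure probability is at most $(K+1)e^{-cN}$, with $c$ depending only on $\alpha$. ∎

## References

[1] Z. Gao and A. Prorok, "Constrained environment optimization for prioritized multi-agent navigation," arXiv:2305.11260, 2023.

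[2] Z. Gao and A. Prorok, "Environment optimization for multi-agent navigation," in *Proc. IEEE ICRA*, 2023.

[3] Z. Gao, G. Fadini, S. Coros, and A. Prorok, "Differentiable environment-trajectory co-optimization for safe multi-agent navigation," arXiv:2604.06972, 2026.

[4] K. Hauser, "Minimum constraint displacement motion planning," in *Robotics: Science and Systems*, 2013.

[5] A. Thomas, G. Ferro, F. Mastrogiovanni, M. Robba, and M. Baglietto, "A horizon-slicing approach to minimum obstacle displacement planning for robot navigation," arXiv:2609.22974, 2026.

[6] D. J. Aldous and W. S. Kendall, "Short-length routes in low-cost networks via Poisson line patterns," *Adv. Appl. Probab.*, vol. 40, pp. 1–21, 2008.

[7] I. L. Gørtz, V. Nagarajan, and R. Ravi, "Minimum makespan multi-vehicle dial-a-ride," arXiv:1102.5450, 2011.

[8] C. F. Daganzo and Y. Ouyang, "A general model of ridesharing services," arXiv:1807.01140, 2018.

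[9] R. L. Graham, "Bounds for certain multiprocessing anomalies," *Bell Syst. Tech. J.*, vol. 45, pp. 1563–1581, 1966.

[10] D. Gillman, "A Chernoff bound for random walks on expander graphs," *SIAM J. Comput.*, vol. 27, pp. 1203–1220, 1998.

[11] M. Talagrand, *The Generic Chaining*. Springer, 2005.

[12] L. Few, "The shortest path and the shortest road through $n$ points," *Mathematika*, vol. 2, pp. 141–144, 1955.

[13] E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, 1970.
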